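\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\row}{row}

\begin{document}

\title{The Space Complexity of Finding One Frequent Itemset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sketch that reports the frequency of every $k$-tuple of items, in a database with $d$ columns, must be about as large as a random sample of the rows. The known proofs count the possible outputs. They leave open whether a streaming algorithm can do better when it only has to find one nearly most frequent $k$-tuple.

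We show that it can, but only slightly. For additive error $\eps$ between $1/\mathrm{poly}(k)$ and a small constant, one pass requires $dk^{1-o(1)}/\eps^2$ bits, which nearly matches sampling. For polynomially small $\eps$, a similar bound holds with many passes. On the other hand, for constant $\eps$ we give a one-pass algorithm that uses $o(d^2)$ bits for every $k$, whereas sketches can need $\Omega(d^2)$. The factor that can be saved is bounded on both sides in terms of Ruzsa--Szemer\'edi graphs.
\end{abstract}

\section{Introduction}

The simplest way to mine frequent itemsets in small space is to keep a random sample of the rows~\cite{Toi96}. Price~\cite{Pri14} and Liberty, Mitzenmacher, Thaler, and Ullman~\cite{LMTU16} showed that this is essentially optimal for a sketch that must answer queries about \emph{all} itemsets. Their proofs decode a large object, such as a list of permutations, from the answers. We ask whether sampling is still optimal when the answer is a single itemset or a single number.

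\begin{definition}[Itemset Frequency]
A database $\cD$ is a sequence of $n$ rows, each a subset of the items $[d]$. The frequency $f_T(\cD)$ of an itemset $T\subseteq[d]$ is the fraction of rows that contain $T$. We write
\[
\OPT_k(\cD)=\max_{|T|=k}f_T(\cD).
\]
\end{definition}

\begin{definition}[Most-Frequent-Itemset]
A $p$-pass algorithm for \emph{Most-Frequent-Itemset} is given $n,d,k,\eps$ and reads the rows of $\cD$ in order, $p$ times. With probability at least $2/3$, it must output a number within $\eps$ of $\OPT_k(\cD)$. Its space is the largest number of bits that it keeps from one row to the next.
\end{definition}

One could instead ask for a $k$-itemset $T$ with $f_T\ge\OPT_k-\eps$, with probability $3/4$. Our algorithm finds one. Our lower bounds also cover this version, because the frequency of the returned itemset can be estimated from $O(1/\eps^2)$ independently sampled rows, or counted in one more pass.

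Earlier work gives two bounds for $k\le d/2$, ignoring $O(\log n)$ bits for counters.
\begin{itemize}
\item Sampling solves the problem with $O(kd\log(d/k)/\eps^2)$ bits.
\item Appending $n$ copies of a row $T$ of size $k$ changes the optimum to $(1+f_T(\cD))/2$. So the memory of a one-pass algorithm answers any \emph{single} query. This needs $\Omega(d/\eps^2)$ bits, up to an iterated logarithm, in the range of~\cite[Theorem~17]{LMTU16}.
\end{itemize}

These differ by a factor of more than $k$, and for long itemsets the gap is between $d$ and $d^2$. The smaller answer is plausible. Finding the \emph{least} frequent $k$-itemset is the maximum coverage problem, for which $\widetilde O(d/\eps^3)$ bits suffice for every $k$~\cite{BEM17}. Our first theorem shows that for the most frequent itemset, nearly the whole factor of $k$ is needed.

\begin{theorem}\label{thm:main}
Fix $\delta,A>0$, and let $k\le d/2$ be sufficiently large in terms of $\delta$ and $A$.
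\begin{enumerate}
\item[(a)] If $k^{-A}\le\eps\le10^{-6}$, then every one-pass algorithm for Most-Frequent-Itemset uses $\Omega(dk^{1-\delta}/\eps^2)$ space.
\item[(b)] If $k^{-A}\le\eps\le d^{-\delta}$, then every $p$-pass algorithm uses $\Omega(kd^{1-\delta}/(p\eps^2))$ space.
\end{enumerate}
\end{theorem}

Part (a) is false for $\delta=0$. To say how much can be saved, we need an extremal quantity.

\begin{definition}[Strong coloring]
An edge coloring of a bipartite graph is \emph{strong} if each color class is an induced matching. Equivalently,
\begin{equation}\label{eq:strong}
\text{if edges $xy$ and $x'y'$ have the same color and $xy'$ is an edge, then $x=x'$ and $y=y'$.}
\end{equation}
Let $R_\gamma(d)$ be the largest $V$ for which some bipartite graph with $V$ vertices per side and at least $\gamma V^2$ edges has a strong coloring with at most $d$ colors. Let $G_\gamma(d)=d/R_\gamma(d)$.
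\end{definition}

For fixed $0<\gamma<1$, the induced matching theorem of Ruzsa and Szemer\'edi~\cite{RS78} says that $G_\gamma(d)\to\infty$. The construction of Alon, Moitra, and Sudakov~\cite{AMS12} gives $G_\gamma(d)\le d^{o(1)}$.

\begin{theorem}\label{thm:const}
Fix $0<\eps\le10^{-6}$, and let $d$ grow.
\begin{enumerate}
\item[(a)] For $k=\lfloor d/4\rfloor$, every one-pass algorithm for Most-Frequent-Itemset uses $\Omega(d^2/G^2)$ space, where $G=G_{60\eps^{1/3}}(d)$.
\item[(b)] For every $k$, there is a one-pass algorithm that uses $O(d^2\log G/\sqrt G+\log n)$ space, where $G=G_{\eps/16}(d)$. It also outputs a $k$-itemset of frequency at least $\OPT_k-\eps$.
\end{enumerate}
\end{theorem}

So for constant $\eps$ and the worst $k$, the space complexity is both $d^{2-o(1)}$ and $o(d^2)$. A sketch needs $\Omega(d^2)$ bits when $k=\lfloor d/4\rfloor$~\cite[Theorem~15]{LMTU16}, so mining is strictly easier than sketching. Randomness is necessary for this: by the reduction in the second bullet, the memory of a deterministic one-pass algorithm answers every query.

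To get past $d/\eps^2$, a lower bound has to leave the optimal itemset a great deal of freedom. We let it choose an assignment for a noisy XOR instance on about $k$ variables. One such instance needs only a few missing items per row, and a strong coloring packs about $d$ instances into the same rows. The end of the stream reveals which one matters. The algorithm comes from a converse: a batch of rows that cannot be compressed yields a dense graph with a strong coloring.

Several questions remain. We do not know whether a second pass helps polynomially for constant $\eps$. Our bounds are for additive error, and do not settle the indicator version, $\OPT_k\ge\eps$ versus $\OPT_k\le\eps/2$. Our algorithm saves space only, and is not time efficient.

We know of no earlier bound for randomized algorithms that captures the factor of $k$. Chierichetti et al.~\cite{CGK26} give a simple proof of the $\Omega(d^2)$ bound for sketches. Campagna and Pagh~\cite{CP10} bound the space needed to tell whether the most frequent itemset occurs once or twice. Dagan and Shamir~\cite{DS18} treat correlations so weak that it is best to keep a counter for every candidate set. Garg et al.~\cite{GHPS26} prove near-quadratic bounds for approximating the largest biclique, on instances whose bicliques meet a vanishing fraction of the rows.

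Several of our tools are borrowed. Goel, Kapralov, and Khanna~\cite{GKK12} tied streaming matching to Ruzsa--Szemer\'edi graphs, and Assadi, Behnezhad, Khanna, and Li~\cite{ABKL23} used that connection to get subquadratic space. Lemma~\ref{l:compress} is an analogue of their matching covers. Turning XOR constraints into conjunctions follows Feige~\cite{Fei02}. Lemma~\ref{l:hide} is a low-correlation version of the principle that bounded independence plus noise fools products~\cite{HLV18,FK18}. The effect of the noise rate on the memory needed to learn parities is studied in~\cite{GKLR21,LPN}.

\section{Notation}

We write $[n]=\{1,\dots,n\}$ and $z^U=\prod_{j\in U}z_j$. A random $w\in\{\pm1\}^N$ is \emph{$\Delta$-wise independent} if $\E w^U=0$ whenever $1\le|U|\le\Delta$. A \emph{$\rho$-noisy copy} of $w$ flips each coordinate independently with probability $(1-\rho)/2$.

For $\phi:\{\pm1\}^m\to\mathbb R$, let $T_\rho\phi(w)$ be the mean of $\phi$ on a $\rho$-noisy copy of $w$. Thus
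\[
T_\rho\phi(w)=\E_z\Big[\phi(z)\sum_{U\subseteq[m]}\rho^{|U|}z^Uw^U\Big]
\]
for uniform $z$. Means and norms of functions are taken under the uniform measure unless stated otherwise. We use the hypercontractive inequality $\|T_\rho\phi\|_2\le\|\phi\|_{1+\rho^2}$ for $0\le\rho\le1$~\cite[Chapter~9]{OD14}. We also use Hoeffding's inequality: an average of $N$ independent $[0,1]$ variables exceeds its mean by $\xi$ with probability at most $e^{-2N\xi^2}$, and likewise from below.

All protocols are blackboard protocols. If a stream is split among $t$ players, a $p$-pass algorithm with space $s$ gives a protocol with $pts$ bits, in which each player posts the memory after reading its part.

The optimum is unchanged if we add $j$ items that appear in every row and raise $k$ by $j$, or if we add items that appear in no row. We call these operations \emph{padding}.

\section{Proof of the lower bounds}

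\subsection{Hiding a noisy codeword}

Let $X$ be a finite set. For each $x\in X$ there is a string $z^x\in\{\pm1\}^{tm}$, cut into $t$ blocks of length $m$. Player $i$ holds block $z^x_i$ of every string. In the \emph{null} case the strings are independent and uniform. In the case \emph{planted at $x$}, the string $z^x$ is instead a $\rho$-noisy copy of a random string $w=(w_1,\dots,w_t)$, independent of the other strings. We assume that
\begin{equation}\label{eq:params}
t\ge2,\qquad\Delta\ge400t^3,\qquad0<\rho\le1/2,\qquad\rho^2m\le\Delta/6.
\end{equation}

\begin{lemma}\label{l:hide}
Suppose that~\eqref{eq:params} holds and $w$ is $2\Delta$-wise independent. Consider a deterministic protocol with at most
\[
S=\frac{|X|\Delta}{1600\rho^2t^2}
\]
bits. On average over $x\in X$, the total variation distance between its transcript in the null case and in the case planted at $x$ is at most $0.04$.
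\end{lemma}

\begin{proof}
Let $\Lambda=\Delta/(16\rho^2t^2)$. For $z,v\in\{\pm1\}^m$, let $L(z,v)=\sum_{|U|>\Delta}\rho^{|U|}z^Uv^U$. For every $v$,
\[
\E_zL(z,v)^2=\sum_{j>\Delta}\binom mj\rho^{2j}\le4^{-\Delta}(1+4\rho^2)^m\le2^{-\Delta}.
\]
Call $z$ \emph{typical for player $i$} if $\E_wL(z,w_i)^2\le100t\,2^{-\Delta}$. By Markov's inequality, at most a $1/(100t)$ fraction of strings are atypical for any one player.

\medskip\noindent\emph{One string.}
Suppose that each $\phi_i:\{\pm1\}^m\to[0,e^\Lambda]$ has mean at most $1$ and vanishes on the strings atypical for player $i$. Let $g_i=T_\rho\phi_i$. We claim that
\begin{equation}\label{eq:product}
\E_w\prod_ig_i(w_i)\ge\prod_i\E\phi_i-0.01.
\end{equation}
Hypercontractivity gives $\|T_{2\rho}\phi_i\|_2\le\|\phi_i\|_{1+4\rho^2}\le K$, where $K=e^{4\rho^2\Lambda}=e^{\Delta/(4t^2)}$. Split the Fourier expansion of $g_i$ into three parts.
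\begin{itemize}
\item The part $Q_i$ of degree at most $\Delta/t$ has $\|Q_i\|_2\le K$.
\item The part with degrees in $(\Delta/t,\Delta]$ has norm at most $2^{-\Delta/t}K$. Its square has degree at most $2\Delta$, so it has the same $L^2$ norm under $w_i$.
\item The rest is $\E_z[\phi_i(z)L(z,\cdot)]$. By the triangle inequality and typicality, its $L^2$ norm under $w_i$ is at most $10\sqrt t\,2^{-\Delta/2}$.
\end{itemize}
Hence $g_i-Q_i$ has $L^2$ norm at most $11\sqrt t\,K2^{-\Delta/t}$ under $w_i$.

Let $h_i=\min(g_i,|Q_i|)$. Since $g_i\ge0$, we have $0\le h_i\le|Q_i|$ and $|h_i-Q_i|\le|g_i-Q_i|$. Replacing one factor at a time gives the pointwise bound
\[
\prod_ig_i\ge\prod_ih_i\ge\prod_iQ_i-\sum_i|g_i-Q_i|\prod_{j\ne i}|Q_j|.
\]
By $2\Delta$-wise independence, $\E_w\prod_iQ_i=\prod_i\E\phi_i$ and $\E_w\prod_{j\ne i}Q_j^2\le K^{2(t-1)}$. By Cauchy--Schwarz, the subtracted sum has expectation at most
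\[
11t^{3/2}K^t2^{-\Delta/t}=11t^{3/2}e^{(1/4-\ln2)\Delta/t}<0.01.
\]
This proves~\eqref{eq:product}.

\medskip\noindent\emph{Many strings.}
Write $P_0$ and $P_x$ for the transcript distributions. The inputs that produce a transcript $\tau$ form a product set $A_1\times\dots\times A_t$. Let $\psi_{i,x}$ be the density of $z_i^x$, relative to the uniform measure, when player $i$'s input is uniform in $A_i$. Then
\[
P_x(\tau)/P_0(\tau)=\E_w\prod_iT_\rho\psi_{i,x}(w_i).
\]
Obtain $\phi_{i,x}$ from $\psi_{i,x}$ by setting it to zero on atypical strings and wherever it exceeds $e^\Lambda$. By~\eqref{eq:product}, the distance between $P_0$ and $P_x$ is
\[
\E_{\tau\sim P_0}\max\Big(0,1-\frac{P_x(\tau)}{P_0(\tau)}\Big)\le0.01+\sum_i\E_{\tau\sim P_0}[1-\E\phi_{i,x}].
\]
The average of $\psi_{i,x}$ over $\tau\sim P_0$ is the constant $1$, so atypical strings contribute at most $0.01$ to the sum. Since $a\ln a\ge-1$, the mass of $\psi_{i,x}$ above $e^\Lambda$ is at most $(\E[\psi_{i,x}\ln\psi_{i,x}]+1)/\Lambda$. Subadditivity of entropy gives
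\[
\sum_{i,x}\E[\psi_{i,x}\ln\psi_{i,x}]\le\ln(1/P_0(\tau)),
\]
and the right side has mean at most $S$ under $P_0$. The average distance is therefore at most $0.02+(S/|X|+t)/\Lambda\le0.04$.
\end{proof}

\subsection{Encoding XOR instances as rows}\label{s:rows}

Take a bipartite graph with sides $X$ and $Y$, and a strong coloring $\chi$ with color set $E$. Suppose that each $x\in X$ has a neighborhood $\Gamma(x)$ of size exactly $\nu$. Let $V=|Y|$, fix $r\ge3$, and put
\[
\theta=(\nu/2V)^r.
\]
We call the elements of $Y$ \emph{variables}. The items are the \emph{literals} $E\times\{\pm1\}$. Each $x$ has a set of $2\nu$ distinct literals,
\[
C_x=\{(\chi(xy),b):y\in\Gamma(x),\ b=\pm1\}.
\]

From the strings $z^x$ we build $N=tm$ \emph{XOR rows}. Row $h$ gets an independent uniform \emph{scope} $(y_{h,1},\dots,y_{h,r})\in Y^r$. It is \emph{live for $x$} if its scope lies in $\Gamma(x)$. For each $x$ we draw signs $b^x_{h,1},\dots,b^x_{h,r}$, uniformly subject to having product $z^x_h$. The row contains all literals except
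\[
(\chi(xy_{h,j}),b^x_{h,j})\qquad\text{for $j\in[r]$ and each $x$ for which the row is live.}
\]

The instances do not interfere. Suppose that row $h$ is live for $x$, and that a literal of $C_x$ was removed from it on account of $x'$. Then $\chi(xy)=\chi(x'y_{h,j})$ for some $y$ and $j$, and $xy_{h,j}$ is an edge. So $x'=x$ by~\eqref{eq:strong}.

In the planted case we use $w_h=\prod_j\sigma(y_{h,j})$, for a uniform assignment $\sigma\in\{\pm1\}^Y$. For $U\subseteq C_x$, let $\val(x,U)$ be the fraction of XOR rows that are live for $x$ and contain $C_x\setminus U$.

\begin{lemma}\label{l:gap}
Let $N\ge V/\xi^2$ and fix $x\in X$. Each of the following fails with probability at most $e^{-V/2}$.
\begin{itemize}
\item In the null case, $\val(x,U)\le\theta+\xi$ for all $U$ with $|U|\le\nu$.
\item In the case planted at $x$, $\val(x,U)\ge(1+\rho)\theta-\xi$ for some $U$ with $|U|=\nu$.
\end{itemize}
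\end{lemma}

\begin{proof}
Row $h$ counts toward $\val(x,U)$ exactly when it is live for $x$ and the $r$ literals removed on account of $x$ lie in $U$. In the null case the pairs $(y_{h,j},b^x_{h,j})$ are independent and uniform, so this has probability $(|U|/2V)^r\le\theta$. Apply Hoeffding's inequality and a union bound over at most $4^V$ sets $U$.

In the planted case, fix $\sigma$ and take $U=\{(\chi(xy),\sigma(y)):y\in\Gamma(x)\}$. The rows count independently, each with probability $(\nu/V)^r\cdot\frac{1+\rho}2\cdot2^{-(r-1)}=(1+\rho)\theta$. Apply Hoeffding's inequality again.
\end{proof}

\begin{lemma}\label{l:rows}
Suppose that~\eqref{eq:params} holds and that
\begin{equation}\label{eq:girth}
er\,\frac NV\Big(\frac{2r\Delta}V\Big)^{r/2-1}\le\frac1{200}.
\end{equation}
Let $t$ players, each holding $m$ consecutive XOR rows, run a randomized protocol with at most $|X|\Delta/(1600\rho^2t^2)$ bits. The scopes are public. For uniform $x\in X$, a referee who sees $x$, the transcript and the protocol's coins distinguishes the null case from the case planted at $x$ with advantage at most $0.05$.
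\end{lemma}

\begin{proof}
Given the scopes, $w$ is $2\Delta$-wise independent unless there are $j$ scopes, with $1\le j\le2\Delta$, that together use every variable an even number of times. A union bound over the pairings of their $rj$ positions shows that a fixed set of $j$ scopes does so with probability at most $(rj/V)^{rj/2}$. The total probability is at most
\[
\sum_{j=1}^{2\Delta}\Big(\frac{eN}j\Big)^j\Big(\frac{rj}V\Big)^{rj/2}
=\sum_{j=1}^{2\Delta}\Big(er\,\frac NV\Big(\frac{rj}V\Big)^{r/2-1}\Big)^j<0.01.
\]
Outside this event, fix the scopes, the coins, and the signs $b^x_{h,j}$ with $j<r$. Each player's rows are now a function of its blocks of the strings $z^x$, so Lemma~\ref{l:hide} applies.
\end{proof}

\subsection{Constant $\eps$}

It remains to make the most frequent itemset compute $\max_U\val(x,U)$. We do this first for constant $\eps$, where the construction is simplest. Constants in this subsection depend on $\eps$.

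\begin{proof}[Proof of Theorem~\ref{thm:const}(a)]
Let $\gamma=60\eps^{1/3}$, and take a graph attaining $V=R_\gamma(d)$. We have $\lfloor\sqrt d\rfloor\le V=o(d)$. Keep only the $\lfloor d/4\rfloor$ largest color classes, which leaves at least $\gamma V^2/5$ edges. At least $\gamma V/10$ left vertices have degree at least $\nu=\lceil\gamma V/10\rceil$. Let $X$ consist of these vertices, and delete edges until each has degree exactly $\nu$. Deleting edges keeps the coloring strong.

Take $r=3$, $\rho=1/2$ and $\xi=\eps$. Then $\theta\ge(\gamma/20)^3=27\eps$. Let $m=\lceil V/(t\eps^2)\rceil$ and $\Delta=\lfloor\kappa V\rfloor$. Choosing first a small constant $\kappa$ and then a large constant $t$ satisfies~\eqref{eq:girth} and~\eqref{eq:params} for large $d$.

Give each variable $L=\lceil3/\eps\rceil$ new items, called its \emph{guards}. An XOR row lacks the guards of the variables in its scope, and contains all other guards. Let $B_x$ consist of $C_x$ and the guards of $Y\setminus\Gamma(x)$. Let $k_0=|B_x|-\nu$, which does not depend on $x$. There are $d/2+o(d)$ items and $k_0=o(d)$, so padding brings the instance to $d$ items and $k=\lfloor d/4\rfloor$.

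The stream consists of the XOR rows followed by $N$ copies of $B_x$. Subsets of $B_x$ have frequency at least $1/2$, and all other itemsets have frequency at most $1/2$. Thus $\OPT_{k_0}=(1+F)/2$, where $F$ is the largest frequency among the XOR rows of a $k_0$-subset of $B_x$.

Such a subset $T$ omits $\nu$ items of $B_x$. So $U=C_x\setminus T$ has size at most $\nu$, and the set $Z$ of variables outside $\Gamma(x)$ with no guard in $T$ has size at most $V/L$. An XOR row that contains $T$ either counts toward $\val(x,U)$ or has a variable of $Z$ in its scope. By Hoeffding's inequality and a union bound over $2^V$ sets, with probability $1-o(1)$ every set of at most $V/L$ variables meets at most a $3/L+\eps\le2\eps$ fraction of the scopes.

By Lemma~\ref{l:gap}, with probability $1-o(1)$ we have $F\le\theta+3\eps$ in the null case. In the planted case, $T=B_x\setminus U$ gives $F\ge3\theta/2-\eps$ with probability $1-o(1)$. The two bounds on the optimum differ by $\theta/4-2\eps>2\eps$.

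Now let the players run an algorithm with space $s$ on the XOR rows, and let the referee finish the stream. The referee has advantage at least $1/3-o(1)$. Lemma~\ref{l:rows} gives $ts>|X|\Delta/(400t^2)$, so $s=\Omega(V^2)=\Omega(d^2/G_\gamma(d)^2)$.
\end{proof}

\subsection{General $\eps$ and many passes}

Guards are too expensive when $\eps$ is small. We replace them by using a power of a smaller graph, in which liveness can be checked one coordinate at a time. The small graph is that of~\cite{AMS12}, and we include the argument for the form we need.

\begin{lemma}\label{l:ams}
Fix $\ell$, and let $u$ be a sufficiently large power of $32^\ell$. There is a bipartite graph with sides $X_0,Y_0$, where $u/2\le|X_0|\le|Y_0|=u$, in which all vertices of $X_0$ have the same degree $\nu_0\ge(1-\frac1{2\ell})u$, and which has a strong coloring with $u^{1+1/\ell}$ colors.
\end{lemma}

\begin{proof}
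Let $C=32^\ell$ and $u=C^j$. Start with two copies of $[C]^j$, and let $\mu$ be the mean of the squared Euclidean distance $|x-y|^2$. Join $x$ and $y$ when $|x-y|^2$ is within $j$ of $\mu$. By Hoeffding's inequality, the fraction of non-edges is at most $2e^{-2j/C^4}=o(1)$. So at least half of the left vertices have degree at least $\nu_0=\lceil(1-\frac1{2\ell})u\rceil$.

First color $xy$ by $x+y$, using at most $(2C)^j$ colors. Suppose that $xy$, $x'y'$ and $xy'$ are edges and $x+y=x'+y'$. With $v=x-x'=y'-y$, the parallelogram law gives
\[
2|v|^2=|x-y|^2+|x'-y'|^2-2|x-y'|^2\le4j.
\]
Since $v$ is integral, its $\ell_1$ norm is at most $2j$. There are at most $2^j\binom{3j}j\le16^j$ such vectors, including zero. So each edge violates~\eqref{eq:strong} with fewer than $16^j$ others. Greedily splitting each color into $16^j$ colors gives a strong coloring with $(32C)^j=u^{1+1/\ell}$ colors. Finally, delete left vertices and edges so that all remaining left degrees equal $\nu_0$.
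\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\max(24,\lceil32/\delta\rceil)$. Constants below depend on $\ell$ and $A$.

\medskip\noindent\emph{The graph.}
Let $u$ be the largest power of $32^\ell$ with $u^{\ell+2}\le k$, so $u^{\ell+2}=\Theta(k)$. Take
\[
q=\big\lfloor(d/8)^{1/\ell}/u^{1+1/\ell}\big\rfloor\ge1
\]
copies of the graph in Lemma~\ref{l:ams}. The copies share the side $Y_0$, but have disjoint left sides and disjoint colors. Call the combined left side $X_1$ and the combined color set $E_1$.

Let $X=X_1^\ell$, $Y=Y_0^\ell$ and $E=E_1^\ell$. Two tuples are adjacent if they are adjacent in every coordinate, and the edge gets the tuple of colors. Property~\eqref{eq:strong} holds in each coordinate, so this coloring is strong. We have
\[
V=u^\ell,\qquad\nu=\nu_0^\ell\ge V/2,\qquad|E|\le d/8,\qquad|X|\ge(qu/2)^\ell=\Omega(d/u).
\]

\medskip\noindent\emph{The parameters.}
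We will choose $\xi$ with $k^{-A}\le\xi\le10^{-6}$. Given $\xi$, set
\[
r=3+\lfloor\log_u(1/\xi)\rfloor,\qquad\rho=7\xi/\theta,\qquad t=u^6,\qquad\Delta=u^{\ell-5},\qquad m=\lceil V/(t\xi^2)\rceil.
\]
Then $r=O(1)$ and $\theta\ge4^{-r}$, so $\rho=O(\xi)$. Since $u\ge16$, we also have $4^r\le64/\sqrt\xi$, and hence $\rho\le448\sqrt\xi\le1/2$. Next, $\rho^2m=O(u^{\ell-6})$ and $t^3=u^{18}$ are both $o(\Delta)$, so~\eqref{eq:params} holds. Finally, $N/V\le2/\xi^2\le2u^{2(r-2)}$. The left side of~\eqref{eq:girth} is therefore $O(u^{-(r-2)/2})$, and~\eqref{eq:girth} holds too.

By Lemma~\ref{l:rows}, any $p$-pass algorithm that lets the referee distinguish the two cases with advantage more than $0.05$ has space
\begin{equation}\label{eq:space}
s>\frac{|X|\Delta}{1600\,p\rho^2t^3}=\Omega\Big(\frac{du^{\ell-24}}{p\xi^2}\Big)=\Omega\Big(\frac{dk^{1-26/\ell}}{p\xi^2}\Big).
\end{equation}
The two bounds in Lemma~\ref{l:gap} are $\theta+\xi$ and $\theta+6\xi$.

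\medskip\noindent\emph{The items.}
A \emph{point} is a pair $(j,a)$ with $j\in[\ell]$ and $a$ in the disjoint union of $X_1$ and $E_1$. Each coordinate $j$ has $H=|X_1|+|E_1|$ points. Let $\omega=\nu_0+1$, and note that $2\omega\le H\le2d^{1/\ell}$.

Give each point $B=2\omega^\ell$ new items, called its \emph{switches}. The \emph{support} of a switch is its point. The support of a literal with color $(c_1,\dots,c_\ell)$ is $\{(j,c_j):j\in[\ell]\}$. The support of an itemset is the union of the supports of its items. For a set $P$ of points, let $\row(P)$ consist of all items supported within $P$.

An XOR row lacks the switches of $(j,a)$ if $a\in X_1$ and $a$ is not adjacent to the $j$th coordinate of some variable in the scope. It contains all other switches.

For $a\in X_1$, let $P(a)$ consist of $a$ and the colors of its edges, so $|P(a)|=\omega$. For $x\in X$, let $P_x=\bigcup_j\{j\}\times P(x_j)$. Then $\row(P_x)$ consists of $C_x$ and $\ell\omega B$ switches. Set
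\[
k_0=\ell\omega B+\nu=O(u^{\ell+1})\le k.
\]
There are at most $d/4$ literals, and $\ell HB=O(d^{1/\ell}k^{\ell/(\ell+2)})\le d/4$ switches. So padding brings the instance to $d$ items and itemset size $k$.

Call a $k_0$-subset $T$ of $\row(P_x)$ \emph{$x$-legal}. It omits only $\nu<B$ items of $\row(P_x)$, so it contains a switch of every point of $P_x$. An XOR row therefore contains the switches of $T$ exactly when it is live for $x$. Hence the frequency of $T$ among the XOR rows equals $\val(x,U)$, where $U=C_x\setminus T$. Here $|U|\le\nu$, and every $U\subseteq C_x$ of size $\nu$ arises.

\medskip\noindent\emph{Part (a).}
Take $\xi=\eps$, and let the referee append $N$ copies of $\row(P_x)$. As before, the optimum is $(1+F)/2$, where $F$ is the best frequency of an $x$-legal set among the XOR rows. By Lemma~\ref{l:gap}, the optima in the two cases are separated by $5\eps/2$, except with probability $o(1)$. A correct algorithm gives the referee advantage at least $1/3-o(1)$, and~\eqref{eq:space} proves (a).

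\medskip\noindent\emph{Part (b).}
With several passes, the stream cannot reveal $x$. We instead add fixed rows that force the optimal itemset to be \emph{legal}, meaning $x$-legal for some $x$.

For a $k_0$-itemset $T$, let $\omega_j$ be the number of points of its support in coordinate $j$. We have $\sum_j\omega_j\ge\ell\omega$. Otherwise $T$ would have at most $(\ell\omega-1)B$ switches and at most $2\prod_j\omega_j\le B$ literals, which is fewer than $k_0$ items. Call $T$ \emph{balanced} if every $\omega_j$ equals $\omega$. Legal sets are balanced.

The database $\cD_1$ has one row for each way of deleting one point from every coordinate, namely $\row(P)$ for the set $P$ of remaining points. Then
\[
f_T(\cD_1)=\prod_j(1-\omega_j/H).
\]
For balanced $T$ this equals $v_1=(1-\omega/H)^\ell\ge2^{-\ell}$. If $\ell$ nonnegative integers have sum at most $\ell W$ and are not all equal to the positive integer $W$, their product is at most $W^{\ell-2}(W^2-1)$. Taking $W=H-\omega$, every unbalanced $T$ has $f_T(\cD_1)\le v_1-\kappa$, where $\kappa=2^{-\ell}H^{-2}$.

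The database $\cD_2$ has one row for each $j\in[\ell]$ and $a\in X_1$. It is $\row(P)$, where $P$ consists of $\{j\}\times P(a)$ and all points of the other coordinates. A balanced $T$ lies in this row exactly when its support in coordinate $j$ equals $P(a)$, which holds for at most one $a$ per coordinate. So legal sets have $f_T(\cD_2)=1/|X_1|$, and the other balanced sets have frequency smaller by at least $1/(\ell H)$.

Repeat rows so that $\cD_1$, $\cD_2$ and the XOR rows have total weights in the ratio
\[
1\ :\ \frac\kappa2\ :\ \frac\kappa{2\ell H}.
\]
This takes $\mathrm{poly}(d)$ rows, and the last player reads the fixed ones. Compared with a legal set, an unbalanced set loses at least as much on $\cD_1$ as it can gain elsewhere. A balanced illegal set loses at least as much on $\cD_2$ as it can gain on the XOR rows. Hence the optimum is a fixed constant plus $\lambda F$. Here $F$ is the best frequency of a legal set among the XOR rows, and $\lambda=\Theta(H^{-3})=\Omega(d^{-3/\ell})$ is the share of those rows.

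Take $\xi=\eps/\lambda$. Then $k^{-A}\le\xi=O(d^{3/\ell-\delta})$, so $\xi$ is in the allowed range. The hypothesis of (b) implies $k\ge d^{\delta/A}$, so $|X|e^{-V/2}=o(1)$ and the null bound of Lemma~\ref{l:gap} holds for all $x$ at once. The optima in the two cases are thus separated by $5\lambda\xi=5\eps$, except with probability $o(1)$. By~\eqref{eq:space},
\[
s=\Omega\Big(\frac{\lambda^2dk^{1-26/\ell}}{p\eps^2}\Big)=\Omega\Big(\frac{kd^{1-32/\ell}}{p\eps^2}\Big),
\]
which proves (b).
\end{proof}

\section{Proof of the upper bound}

The sketching lower bounds rule out compressing a sample while preserving every frequency. Compression becomes possible if each itemset may lose a few of its items.

\begin{lemma}\label{l:compress}
Let $M=R_\gamma(d)+1$, let $D\ge1$ be an integer, and let $\cA$ be a database with $m$ rows, where $2DM\le m\le d$. By deleting items from its rows, one can obtain a database $\cA'$ with a description of $O(Md\log(d/M))$ bits and the following property. Every itemset $T$ has a subset $T'$ with
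\[
|T\setminus T'|\le4\gamma m/D\qquad\text{and}\qquad f_{T'}(\cA')\ge f_T(\cA)-4\gamma.
\]
\end{lemma}

\begin{proof}
An \emph{entry} is a pair $(a,c)$ such that row $a$ contains item $c$. Let $\bx(T)$ be the set of entries $(a,c)$ such that row $a$ contains $T$ and $c\in T$. A \emph{fan} is a set of entries that uses each row at most once and each item at most $D$ times.

Consider the symmetric two-player game whose strategies are the pairs $(T,F)$, where $F\subseteq\bx(T)$ is a fan. The payoff of $(T,F)$ against $(\tilde T,\tilde F)$ is $|F|-2M|F\cap\bx(\tilde T)|$. Every finite symmetric game has a symmetric mixed equilibrium~\cite{Nas51}. Let $\mu$ be one, with expected payoff $v$, and let $\pi(a,c)=\Pr_\mu[(a,c)\in\bx(T)]$. Then
\begin{equation}\label{eq:nash}
\sum_{(a,c)\in F}\big(1-2M\pi(a,c)\big)\le v
\end{equation}
for every strategy $(T,F)$, and the left side has mean $v$ under $\mu$.

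We claim that $v<2\gamma m$. Draw $(T_1,F_1),\dots,(T_M,F_M)$ independently from $\mu$, and draw a uniform set $Y$ of $M$ rows. Join $i\in[M]$ to $a\in Y$ by an edge of color $c$ when
\begin{enumerate}
\item[(i)] $(a,c)\in F_i$,
\item[(ii)] $(a,c)\notin\bx(T_j)$ for all $j\ne i$, and
\item[(iii)] no other $a'\in Y$ has $(a',c)\in F_i$.
\end{enumerate}
This coloring is strong. Suppose that $ia$ and $i'a'$ have color $c$ and that $ia'$ is an edge. Then $c\in T_i$ and row $a'$ contains $T_i$, so $(a',c)\in\bx(T_i)$. Now (ii) gives $i'=i$, and (iii) gives $a'=a$. Since $M>R_\gamma(d)$, the graph always has fewer than $\gamma M^2$ edges.

On the other hand, condition on $(T_i,F_i)$ and take $(a,c)\in F_i$. Row $a$ lies in $Y$ with probability $M/m$. Given that it does, (ii) fails with probability at most $M\pi(a,c)$, and (iii) fails with probability at most $DM/m\le1/2$. So the entry gives an edge with probability at least $\frac M{2m}(1-2M\pi(a,c))$. The expected number of edges is at least $M^2v/(2m)$, which proves the claim.

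Call an entry \emph{rare} if $\pi(a,c)\le1/(4M)$. The union of $\lceil4M\ln(d/M)\rceil$ independent boxes from $\mu$ misses each non-rare entry with probability at most $M/d$. Fix a choice that misses at most $Md$ of them. Let $\cA'$ consist of these boxes and the missed non-rare entries. Each box takes at most $2d$ bits, and a set of at most $Md$ out of $d^2$ positions takes $O(Md\log(d/M))$ bits.

Given $T$, let $F$ be a maximal fan of rare entries in $\bx(T)$. By~\eqref{eq:nash}, $|F|\le2v<4\gamma m$. Obtain $T'$ by removing from $T$ the items that $F$ uses $D$ times. There are at most $4\gamma m/D$ of these. Suppose that a row contains $T$ and is not used by $F$. By maximality, none of its entries at items of $T'$ is rare, so it still contains $T'$ in $\cA'$.
\end{proof}

The algorithm must return exactly $k$ items, so it has to make up for the lost ones. If an optimal itemset can be enlarged cheaply, the extra items absorb the loss. If it cannot, it is close to an intersection of a few random rows, and there are few enough such sets to test on a small sample.

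\begin{proof}[Proof of Theorem~\ref{thm:const}(b)]
We obtain error $4\eps$ using $\gamma=\eps/4$. The theorem follows by replacing $\eps$ with $\eps/4$. Constants depend on $\eps$. Let
\[
M=R_\gamma(d)+1,\qquad\beta=\sqrt{M/d},\qquad m=\lceil\beta d\rceil,\qquad D=\lfloor m/(2M)\rfloor,\qquad b=\lceil8\beta d/\eps\rceil.
\]
Then $\beta=\Theta(G_\gamma(d)^{-1/2})=o(1)$, and $D\ge1/(4\beta)$ for large $d$.

\medskip\noindent\emph{The algorithm.}
We draw three independent samples of rows, with replacement. Since $n$ is known, they can be generated in stream order with $O(\log(nd))$ bits of counters.
\begin{itemize}
\item The sample $\cA$ has $N$ rows, where $N\le2d/\eps^2$ is the least multiple of $m$ that is at least $d/\eps^2$. We buffer $m$ rows at a time and compress each batch by Lemma~\ref{l:compress}. Let $\cA'$ be the concatenation of the compressed batches.
\item The sample $\cB$ has $N'=\lceil(b/\eps)\ln(100d/b)\rceil$ rows and is stored exactly. Let $\cF$ be the family of $k$-itemsets obtained by intersecting some rows of $\cB$ and deleting at most $2b$ items. The empty intersection is $[d]$. Then $|\cF|\le e^J$, where $J=N'+2b\ln(ed/b)$.
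\item The sample $\cC$ has $\lceil J/\eps^2\rceil$ rows and is stored exactly.
\end{itemize}
Every $k$-itemset $T$ receives the score $f_T(\cA')$. Each $T\in\cF$ also receives the score $f_T(\cC)$. We output the highest score and its itemset.

The buffer takes $O(\beta d^2)$ bits. There are $O(1/\beta)$ compressed batches, each of $O(\beta^2d^2\log(1/\beta))$ bits. The samples $\cB$ and $\cC$ have $O(\beta d\log(1/\beta))$ rows. The total is $O(\beta d^2\log(1/\beta)+\log n)$ bits, as required.

\medskip\noindent\emph{Correctness.}
By Hoeffding's inequality, with probability $1-o(1)$ the sample $\cA$ is accurate to within $\eps$ on all $2^d$ itemsets, and $\cC$ is accurate to within $\eps$ on all of $\cF$. Since $f_T(\cA')\le f_T(\cA)$, no score then exceeds the true frequency of its itemset by more than $\eps$. It suffices to show that some score is at least $\OPT_k-3\eps$.

Fix an optimal itemset $T^*$. Call an item $c\notin T^*$ \emph{cheap} if $f_{T^*}(\cD)-f_{T^*\cup\{c\}}(\cD)\le\eps/b$, and \emph{expensive} otherwise.

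Suppose that there are at least $b$ cheap items. Adding $b$ of them to $T^*$ gives a set $T$ of size $k+b$ with $f_T(\cD)\ge\OPT_k-\eps$. Intersect the subsets of $T$ that Lemma~\ref{l:compress} provides for the different batches. This removes at most $4\gamma N/D\le8\beta d/\eps\le b$ items, and the result has frequency at least $f_T(\cA)-\eps$ in $\cA'$. Any $k$-subset of it scores at least $\OPT_k-3\eps$.

Suppose instead that there are fewer than $b$ cheap items. Let $I\supseteq T^*$ be the intersection of the rows of $\cB$ that contain $T^*$. An expensive item lies in $I$ with probability at most $(1-\eps/b)^{N'}\le b/(100d)$. By Markov's inequality, with probability at least $0.99$ the set $I$ has at most $b$ expensive items. Then $|I\setminus T^*|\le2b$, so $T^*\in\cF$, and it scores at least $\OPT_k-\eps$.
\end{proof}

\end{document}
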